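# ROBUST MULTI-AGENT REINFORCEMENT LEARNING WHEN THE FAULTY AGENT HOLDS THE SEED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cooperative team can correlate its actions without communicating by sharing a random seed, and this has been proposed as a defence against a faulty team member. But the faulty member holds the seed too. We ask whether giving different seeds to different subsets of agents can replace a mediator that sends private recommendations. If the faulty agent is known, it can. If any of the $n$ agents may be faulty, with any mistake rate $0<\varepsilon<1$, the best use of seeds loses a factor of exactly $n$ in the worst case, although the mediator does not know the faulty agent either. We find the exact factor for every family of faulty coalitions and every positive mistake rate. We also prove that it is undecidable whether seeds match the mediator in a given game, even with three agents and a single step. Against an outside adversary, the corresponding problem is known to be decidable.

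## 1 INTRODUCTION

Cooperative multi-agent reinforcement learning (MARL) usually trains agents together and deploys them separately. A deployed team should keep working when one member makes mistakes or turns against it. Anonymous (n.d.), which we call the source paper, studies an agent that acts adversarially with probability $\varepsilon$ at each step. It argues that robustness calls for correlated policies, and implements them with a global random variable computed from a shared seed. Its Proposition 3 shows that this variable can reproduce the action distribution of an optimal correlated policy.

Reproducing the distribution does not reproduce the robustness. A mediator tells each agent only its own action, whereas the global variable lets a faulty agent compute everyone's action. The natural repair is to use many seeds, so that something is hidden from each agent. This keeps execution decentralized. How much of the value of correlation does it recover?

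Let $V_{cor}$ be the robust value with a mediator, and let $V_{seed}$ be the robust value when every subset of agents has unlimited shared randomness. Our contributions are the following.

- We determine the worst case of $V_{cor}/V_{seed}$ for every family of faulty coalitions. Table 1 lists the main cases. In the worst case, nothing beats guessing who is faulty.
- The main lower bound uses an attack that only reruns a teammate's policy on fresh seeds. Cryptographic generators therefore do not avoid it.
- Deciding whether $V_{seed}=V_{cor}$ is complete for the complement of the halting problem, already for three agents and one step. In one-step games with a single faulty agent, $V_{seed}$ can nevertheless be approximated to any accuracy.

| Who may be faulty | $\sup V_{cor}/V_{seed}$ |
|---|---|
| One known agent | $1$ |
| One unknown agent ($\varepsilon<1$ or $n\ge3$) | $n$ |
| One unknown agent, one-step games ($n\ge3$) | $n/(n-(n-1)\varepsilon)$ |
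| An unknown set of $f$ agents, $\varepsilon<1$ | $\binom nf$ |
| An unknown set of $f$ agents, $\varepsilon=1$ | $\binom nf/\lfloor n/(n-f)\rfloor$ |
| One agent, redrawn at every step, $\varepsilon<1$ | $\infty$ |

Table 1: The worst-case cost of replacing a mediator by seeds, for $\varepsilon>0$.

## 2 RELATED WORKS

**Robust MARL.** Tessler et al. (2019) study a single agent whose action is replaced with a fixed probability. Li et al. (2024) treat an unknown faulty teammate as a Bayesian type. Sun & Wang (2026) compare attackers who see the whole planned joint action with attackers who see none of it. In our setting, the team's choice of correlation device determines what the attacker sees.

**Correlation in teams.** Against an outside adversary, Basilico et al. (2016) show that correlation gains at most a factor $m^{n-2}$ in one-step games with $n$ players and $m$ actions each, and that this is tight. Brice et al. (2026) introduce dicey games, in which subsets of a team share independent random sources. We use the same resource. Carminati et al. (2024) study teams with hidden adversarial members and show that private communication can simulate a mediator when the adversaries are a minority.

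**Correlated randomness in cryptography.** Seeds replicated among subsets of parties generate linear secret sharings without interaction (Ito et al., 1987; Cramer et al., 2005). It is well known that two parties cannot securely derive certain nonlinear correlations from common randomness. A random line together with a point on it is a standard example, and we use it as a building block. Khorasgani et al. (2020) study such non-interactive simulation in general.

## 3 ROBUST MARL WITH SHARED SEEDS

### 3.1 Problem Statement

A game has $n\ge2$ agents, finite state and action sets, rewards $r(s,a)\ge0$, a transition kernel, an initial state and a discount $\gamma\in[0,1)$. It is a *one-step* game if $\gamma=0$.

At step $t$ the agents receive signals $(W_{1,t},\dots,W_{n,t})$ with values in standard Borel spaces. These profiles are independent across steps and independent of the environment's randomness. Each agent computes an *intended action* from its own signals and the states so far. It sees past actions and rewards only if the state records them. A policy consists of the signal laws and these measurable rules.

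- A *correlated* policy may use any joint law for each profile. This covers every policy $\pi(a\mid s)$: draw a joint action for each state and tell each agent its own coordinates.
- A *seeded* policy uses independent uniform variables $Z_{I,t}\in[0,1)$, one for each nonempty $I\subseteq[n]$, and sets $W_{i,t}=(Z_{I,t})_{I\ni i}$. This covers private randomness, the global seed $Z_{[n],t}$, and finite seeds expanded by any generator.

Let $\mathcal T$ be a family of $N\ge1$ nonempty proper subsets of $[n]$, the possible faulty coalitions. We assume that none contains another, since a larger coalition can imitate a smaller one. An attacker who knows the policy picks $T\in\mathcal T$ before any signal is drawn. It sees the states and the signals of the members of $T$, and it may randomize. At each step, independently with probability $\varepsilon\in(0,1]$, it has an *opportunity* to replace their actions. The robust value of a policy is

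$$J(\pi)=\min_{T\in\mathcal T}\ \inf_{\text{attack}}\ \mathbb E\sum_{t\ge0}\gamma^t r(s_t,a_t^{\rm executed}).$$

The suprema over seeded and correlated policies are $V_{seed}\le V_{cor}$. The source paper's cases "fixed $i$" and "$\forall i$" correspond to one singleton and to all singletons. For a one-step game with all singletons,

$$J=(1-\varepsilon)\,\mathbb E\,r(a)+\varepsilon\min_i\mathbb E\Big[\min_b\mathbb E\big[r(b,a_{-i})\mid W_i\big]\Big].\tag{1}$$

### 3.2 Baseline Constructions

A *leave-one-out* policy uses, at each step, a global seed $z_0$ and seeds $z_1,\dots,z_n$, where agent $i$ sees all but $z_i$. The following is an application of replicated secret sharing.

**Proposition 1.** *If $\mathcal T$ consists of singletons, every seeded policy is matched by a leave-one-out policy.*

*Proof.* Split $z_j$ into independent uniforms $z_{j,I}$, one for each nonempty $I\not\ni j$. Put $Z_{[n]}=z_0$, and $Z_I=\sum_{j\notin I}z_{j,I}\bmod 1$ otherwise. A member of $I$ sees every summand of $Z_I$. A non-member misses one summand, so those it sees are independent of $Z_I$. Different sets use independent summands. Hence a faulty agent could simulate its new view from its old one. □

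Call distinct $T,U\in\mathcal T$ *compatible* if $\varepsilon=1$ and $T\cup U=[n]$. Let $\chi$ be the least number such that some random subfamily of pairwise compatible sets contains each $T$ with probability at least $1/\chi$. This is the fractional chromatic number of the incompatibility graph.

We always have $\chi\le N$, with equality if $\varepsilon<1$. If $\varepsilon=1$ and $\mathcal T$ consists of all $f$-sets, the largest compatible subfamily has $\lfloor n/(n-f)\rfloor$ members. Permuting it at random gives the value in Table 1.

**Proposition 2.** *In every game, $V_{seed}\ge V_{cor}/\chi$.*

*Proof.* Fix a correlated policy $\pi$.

If $\varepsilon<1$, use the global seed to guess $T$ uniformly at the start. At each step, sample the signals of $T$ from the global seed. Sample the other signals from their conditional law, using the seed of $[n]\setminus T$. Everyone then follows $\pi$. If the guess is right, the attacker's extra information is conditionally independent of the honest signals given its own, so the return is at least $J(\pi)$.

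If $\varepsilon=1$, use the global seed to draw a compatible subfamily. The complements of its members are disjoint. Each complement uses its own seed to simulate whole signal profiles, and its agents follow $\pi$. A faulty $T$ in the subfamily controls all remaining actions and does not see that seed. The return is again at least $J(\pi)$.

In both cases the good event has probability at least $1/\chi$, and rewards are nonnegative. □

## 4 SHARED SEEDS VERSUS CORRELATED EQUILIBRIUM

### 4.1 Guessing the Faulty Agent Is Optimal

Proposition 2 looks wasteful, because secret sharing can hide a value from every agent at once. It cannot be improved.

**Proposition 3.** *For every $\mathcal T$ and $\varepsilon\in(0,1]$, the supremum of $V_{cor}/V_{seed}$ over games with $V_{cor}>0$ equals $\chi$. It is approached by games with two states, deterministic transitions and rewards in $\{0,1\}$. For singletons and fixed $\varepsilon<1$, any fixed fraction below $1$ of the supremum is reached with $\mathrm{poly}(n)$ actions per agent.*

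*Proof.* Assume $N\ge2$ and let $q>n$ be prime. Each agent has a set of *plain* actions, and some joint plain actions are called *codewords*. For each ordered pair of distinct $T,U\in\mathcal T$, fix an agent $j(T,U)\in U\setminus T$. Its plain action determines a value $x_{TU}\in\mathbb F_q^2$, which $T$ will try to guess. We need three properties.

- **(C1)** On codewords, $(x_{TU},x_{UT})$ is an edge of a fixed bipartite graph $R_{TU}$ with no 4-cycle.
- **(C2)** Given the entries on $T$ of a uniform codeword, no value of $x_{TU}$ has probability above $1/q$.
- **(C3)** If $T\cup U\ne[n]$, the conclusion of (C1) also holds for any joint action that agrees with some codeword outside $T$ and with some codeword outside $U$.

*The line code* has all three. For each unordered pair $\{T,U\}$, choose a non-vertical line in $\mathbb F_q^2$ and a point on it. One of $x_{TU},x_{UT}$ is the line, written as slope and intercept, and the other is the point. If $T\cup U\neq[n]$, a fixed witness outside $T\cup U$ holds the incident pair. An agent's plain action lists a value for each of its roles, and codewords are the consistent assignments.

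Two points share at most one line, which gives (C1). Coalition $T$ contains neither $j(T,U)$ nor the witness, and different pairs are independent, which gives (C2). In (C3), both $j(T,U)$ and $j(U,T)$ must agree with the witness.

*The parabola code* is a smaller alternative for singletons when $\varepsilon<1$, where (C3) is not needed. Plain actions are points of $\mathbb F_q^2$, and $x_{\{i\}\{j\}}=a_j$. The codewords are

$$a_i=p+i(\theta,\theta^2),\qquad p\in\mathbb F_q^2,\ \theta\in\mathbb F_q.$$

A nonzero difference $(\theta-\theta',\theta^2-\theta'^2)$ determines $\theta$ and $\theta'$, which gives (C1). Each $a_i$ is independent of $\theta$, which gives (C2).

*The game.* A member of $T$ also has the *guesses* $(T,U,x)$ as actions, for $U\ne T$ and $x\in\mathbb F_q^2$. The game starts alive. It moves to an absorbing state with zero reward if all members of some $T$ play the same guess $(T,U,x)$ while $j(T,U)$ plays a plain action with $x_{TU}=x$. While alive, the reward is $1$ in the following case and $0$ otherwise:

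- for $\varepsilon<1$, the executed action is a codeword;
- for $\varepsilon=1$, it agrees with a codeword outside some $T\in\mathcal T$.

A mediator draws a fresh codeword at each step, and guesses almost never succeed. With seeds, two agents are independent given the seeds they share. They can then reliably land on an edge of a graph without 4-cycles only if one of them is predictable to the other. So, of any two incompatible coalitions, essentially only one can be defended against at a time.

Put $\rho=1-\varepsilon$ if $\varepsilon<1$, and $\rho=1$ otherwise. Appendix A.1 shows that for each $\eta\in(0,1)$, suitable $\gamma$ and $q$ give

$$(1-\gamma)V_{cor}\ge\frac{\rho}{1+\eta},\qquad(1-\gamma)V_{seed}\le\frac{\rho(1+2\eta)}{\chi}.\tag{2}$$

Proposition 2 gives the matching upper bound. □

The same construction settles three variants, derived in Appendix A.2. Part (b) concerns the source paper's device, and part (c) models its "random agent" experiments.

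**Proposition 4.**

*(a) For one-step games with $n\ge3$ and one unknown faulty agent, $\sup V_{cor}/V_{seed}=n/(n-(n-1)\varepsilon)$.*

*(b) Let $n\ge3$ and $\varepsilon<1$. Even when the faulty agent is known, the best policy with only global and private seeds can earn an arbitrarily small fraction of $V_{seed}$.*

*(c) Let $\varepsilon<1$. If the faulty agent is redrawn uniformly at each step and uses only its own signals, then $V_{cor}/V_{seed}$ is unbounded for every $n\geq2$.*

### 4.2 Deciding Whether Seeds Suffice

A designer may still hope that seeds suffice for a particular task. In this subsection, games have one step, rational data and one unknown faulty agent. Approximation is possible by a sampling argument in the style of Lipton & Young (1994).

**Proposition 5.** *Suppose rewards lie in $[0,M]$ and each agent has at most $m$ actions. Let $V_K$ be the best value of a leave-one-out policy with $z_1,\dots,z_n$ uniform on $K$ values. Then $V_{cor}$ and $V_K$ are values of explicit linear programs, and*

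$$V_K\le V_{seed}\le V_K+\varepsilon M\sqrt{\ln m/(2K)}.$$

The derivation is in Appendix A.3. The exact question has no algorithm.

**Proposition 6.** *Fix a rational $\varepsilon\in(0,1)$. For three agents and rewards in $\{0,\dots,4\}$, deciding $V_{seed}=V_{cor}$ and deciding $V_{seed}\ge4-3\varepsilon$ are both $\Pi^0_1$-complete. In some such games $V_{seed}$ is attained, but not by any leave-one-out policy with finitely valued $z_1,z_2,z_3$. For two agents both problems are decidable.*

*Proof.* A Wang tile set is a finite set $\Theta$ with relations $\mathrm{Hor},\mathrm{Ver}\subseteq\Theta^2$. A tiling is a map $\tau:\mathbb N^2\to\Theta$, where $0\in\mathbb N$, such that for all $k,l$,

$$(\tau(k,l),\tau(k+1,l))\in\mathrm{Hor},\qquad(\tau(k,l),\tau(k,l+1))\in\mathrm{Ver}.$$

By compactness, one exists exactly when the plane can be tiled. By Berger (1966), this property is $\Pi_1^0$-complete, and some tile sets tile the plane but never periodically.

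A *label* consists of three bits $\mathrm{zero},\mathrm{eq},\mathrm{next}$ and a tile $\tau$. A plain action of an agent assigns a label to both ordered pairs of the other two agents. A joint plain action thus labels all six ordered pairs. It is *legal* if it satisfies the following.

- **(L1)** There are $p_1,p_2,p_3\in\mathbb N$ such that for all $i\ne j$, the bits $\mathrm{zero}_{ij},\mathrm{eq}_{ij},\mathrm{next}_{ij}$ indicate $p_j=0$, $p_j=p_i$ and $p_j=p_i+1$ respectively.
- **(L2)** Whenever $\{i,j,h\}=\{1,2,3\}$ and $\mathrm{eq}_{ij}=1$, we have $\tau_{ih}=\tau_{jh}$ and $\tau_{hi}=\tau_{hj}$.
- **(L3)** Whenever $\{i,j,h\}=\{1,2,3\}$ and $\mathrm{next}_{ij}=1$, we have $(\tau_{ih},\tau_{jh})\in\mathrm{Hor}$ and $(\tau_{hi},\tau_{hj})\in\mathrm{Ver}$.

Legality is a finite check, because gaps larger than $2$ can be shrunk until all $p_i\le6$.

With indices modulo $3$, agent $i$ also has three *bets* as actions:

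$$\varphi=0,\qquad\varphi=2\,\mathrm{zero}_{i-1,i}-1,\qquad\varphi=2\,\mathrm{next}_{i-1,i}-\mathrm{eq}_{i-1,i}.$$

The reward is $4$ for a legal action, $1+\varphi$ if exactly one agent bets and its bet is $\varphi$, and $1$ otherwise.

A faulty agent can place a bet when its conditional mean is negative, and place the zero bet otherwise. So (1) gives, for every policy, agent $i$ and bet $\varphi$,

$$J\le4-3\varepsilon-(1-\varepsilon)\Pr(a\text{ is not legal})-\varepsilon\,\mathbb E\big(-\mathbb E[\varphi\mid W_i]\big)^+,\tag{3}$$

where $\varphi$ is read as $0$ if a teammate also bets. In particular $V_{cor}\le4-3\varepsilon$.

Suppose a tiling exists. Let $z_i$ determine $p_i$, with $\Pr(p_i=k)=2^{-k-1}$. Let each agent report the true bits and the tiles $\tau_{ij}=\tau(p_i,p_j)$ for the two numbers it sees. The joint action is always legal, every bet has conditional mean zero, and every plain deviation pays at least $1$. Hence $J=4-3\varepsilon$.

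Conversely, $V_{seed}\ge4-3\varepsilon$ forces a tiling. The second bet makes the number zero occur, and the third makes every number that occurs have a successor. Appendix A.4 proves this without assuming that the supremum is attained, and derives the remaining claims. □

**Comparison with existing works.**

- Carminati et al. (2024) prove that hiding the identities of $f$ adversaries costs exactly $\binom nf$ in the worst case, and the guessing idea in Proposition 2 appears there. Their benchmark knows the identities. Ours does not, so Proposition 3 shows that the choice of correlation device alone can cost the same factor.
- Brice et al. (2026) prove that finite grid strategies are optimal in dicey games, which makes the threshold problem decidable. They also observe that a source seen by their single adversary is useless. When the adversary is an unknown member of the team, such sources become useful, and both finiteness and decidability fail.
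- Impossibility of secure sampling concerns a prescribed distribution. Proposition 3 bounds the reward of every seeded policy, including those that usually miscoordinate, with the optimal constant.
- Placing tiles on pairs of elements goes back to Kahr et al. (1962), and Li (2023) uses tilings to prove undecidability for conditional independence. Appendix A.4 duplicates sources as in the inflation technique of Wolfe et al. (2019). What is new here is that one insider's bets enforce the construction with three agents and a single step.

## 5 CONCLUSION AND DISCUSSIONS

Shared seeds replace a mediator when the team knows whom to distrust. Otherwise they can be no better than a guess, and no algorithm identifies the games in which they lose nothing. Against one faulty agent, $n+1$ leave-one-out seeds are as good as any arrangement of seeds and can be arbitrarily better than a global one.

These are worst-case results, and we make no claim about benchmark tasks. Our sequential examples use the fact that agents observe states and not one another's actions. We have not determined the worst ratio when actions are public, or when the number of actions is fixed.

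## REFERENCES

Anonymous. Robust multi-agent reinforcement learning driven by correlated equilibrium. Manuscript under double-blind review, n.d.

N. Basilico, A. Celli, G. De Nittis, and N. Gatti. Team-maxmin equilibrium: efficiency bounds and algorithms. arXiv:1611.06134, 2016.

R. Berger. The undecidability of the domino problem. *Memoirs of the AMS*, 66, 1966.

L. Brice, T. A. Henzinger, and K. S. Thejaswini. Dicey games: shared sources of randomness in distributed systems. arXiv:2601.18303, 2026.

L. Carminati, B. H. Zhang, G. Farina, N. Gatti, and T. Sandholm. Hidden-role games: equilibrium concepts and computation. *EC*, 2024. arXiv:2308.16017.

R. Cramer, I. Damgård, and Y. Ishai. Share conversion, pseudorandom secret-sharing and applications to secure computation. *TCC*, 2005.

M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. *Globecom*, 1987.

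A. S. Kahr, E. F. Moore, and H. Wang. Entscheidungsproblem reduced to the ∀∃∀ case. *PNAS*, 48, 1962.

H. A. Khorasgani, H. K. Maji, and H. H. Nguyen. Secure non-interactive simulation: feasibility & rate. IACR ePrint 2020/252, 2020.

T. Kővári, V. T. Sós, and P. Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3, 1954.

C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69, 2023.

S. Li et al. Byzantine robust cooperative multi-agent reinforcement learning as a Bayesian game. *ICLR*, 2024.

R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.

X. Sun and Y. Wang. Online security learning in cooperative multi-agent systems under hidden Byzantine attacks. arXiv:2608.06520, 2026.

C. Tessler, Y. Efroni, and S. Mannor. Action robust reinforcement learning and applications in continuous control. arXiv:1901.09184, 2019.

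E. Wolfe, R. W. Spekkens, and T. Fritz. The inflation technique for causal inference with latent variables. *Journal of Causal Inference*, 7, 2019.

## A APPENDIX

### A.1 Derivation of Proposition 3

We use a weighted form of the counting argument of Kővári et al. (1954).

**Lemma.** *Let $X,Y$ be independent with laws $\mu,\nu$ on finite sets, and let $R$ be a bipartite graph between these sets with no 4-cycle. Then*

$$\Pr\big((X,Y)\in R,\ \mu(X)\le\delta,\ \nu(Y)\le\delta\big)\le\sqrt{2\delta}.$$

*Proof.* Delete the atoms heavier than $\delta$ to get subprobabilities $\mu',\nu'$. Write $R(\cdot)$ for neighbourhoods. By Cauchy–Schwarz, the square of the probability is at most

$$\sum_y\nu'(y)\,\mu'(R(y))^2=\sum_{x,x'}\mu'(x)\mu'(x')\,\nu'\big(R(x)\cap R(x')\big).$$

The terms with $x=x'$ total at most $\delta$. So do the others, since each of their intersections has at most one element. □

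**The mediator.** Put $\beta=1-\gamma$, and recommend a fresh uniform codeword at each step. A faulty $T$ cannot complete the guess of another coalition, because that coalition has an honest member. By (C2), each step ends the game with probability at most $1/q$. A step reached alive pays $1$ with probability at least $\rho$. Therefore

$$V_{cor}\ge\rho\sum_t\gamma^t(1-1/q)^t\ge\frac{\rho}{\beta+1/q}.\tag{4}$$

**Seeded policies.** Fix a seeded policy and $\delta\in(0,1)$. Let $a_t$ be the intended action at step $t$, computed as though the game were still alive. It is a function of the seeds alone, so it is the same random variable whichever coalition is faulty.

Fix $t$. Let $X_{TU}$ be the value of $x_{TU}$ in $a_t$, or $\bot$ if $j(T,U)$ intends a guess. Let $\mathcal F_{TU}=\mathcal F_{UT}$ be generated by the seeds up to step $t$ held by both $j(T,U)$ and $j(U,T)$. Their remaining seeds are disjoint, so $X_{TU}$ and $X_{UT}$ are independent given $\mathcal F_{TU}$. Coalition $T$ sees the common seeds, because $j(U,T)\in T$.

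- Call $T$ *exposed* at $t$ if, for some $U$, the realized value of $X_{TU}$ is not $\bot$ and has conditional probability above $\delta$ given $\mathcal F_{TU}$.
- Call $T$ *covered* at $t$ if it is not exposed and $a_t$ is a codeword (for $\varepsilon<1$) or agrees with one outside $T$ (for $\varepsilon=1$).

If incompatible $T,U$ are both covered, then $(X_{TU},X_{UT})\in R_{TU}$ by (C1) or (C3), and both values have conditional probability at most $\delta$. The Lemma, applied given $\mathcal F_{TU}$, bounds the probability of this by $\sqrt{2\delta}$. Outside an event of probability at most $N^2\sqrt\delta$, the covered coalitions are therefore pairwise compatible.

By the minimax theorem, some probability vector $w$ on $\mathcal T$ gives every pairwise compatible subfamily weight at most $1/\chi$. Hence, for every $t$,

$$\sum_Tw_T\Pr(T\text{ is covered at }t)\le\frac1\chi+N^2\sqrt\delta.\tag{5}$$

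**The attack.** At each opportunity, $T$ picks $U\ne T$ uniformly. It runs the policy of $j(T,U)$ on the true seeds in $\mathcal F_{TU}$ and on fresh copies of that agent's other seeds. All members of $T$ play $(T,U,x)$, where $x$ is the resulting value, or any point if the result is $\bot$.

Condition on all true seeds. An exposed step reached alive ends the game with probability at least $\kappa=\varepsilon\delta/N$. The game ends at most once, so the expected number of such steps is at most $1/\kappa$.

Any other step pays only if $T$ is covered. For $\varepsilon=1$, this holds because all of $T$ plays guesses and no other coalition contains $T$. For $\varepsilon<1$, payment also requires that there be no opportunity, an independent event of probability $\rho$. The return against $T$ is thus at most

$$\frac1\kappa+\rho\sum_t\gamma^t\Pr(T\text{ is covered at }t).\tag{6}$$

Averaging with $w$ and using (5) gives

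$$\beta V_{seed}\le\frac\beta\kappa+\rho\Big(\frac1\chi+N^2\sqrt\delta\Big).$$

Take $\delta=\eta^2/N^6$, $\beta=\eta\rho\kappa/N$, and the least prime $q>\max\{n,1/(\eta\beta)\}$. Since $\chi\le N$, this bound and (4) give (2). For singletons and fixed $\varepsilon,\eta$, we have $q=O(n^8)$, and the parabola game has at most $nq^2$ actions per agent.

### A.2 Derivation of Proposition 4

**(a)** Write (1) for a correlated policy as $(1-\varepsilon)G+\varepsilon D$. Then $D\le G$, because the attacker may keep its intended action. Apply the first construction in Proposition 2, which is valid for every $\varepsilon$ and preserves the law of $a$. It gives

$$V_{seed}\ge(1-\varepsilon)G+\frac{\varepsilon D}n\ge\Big(1-\varepsilon+\frac\varepsilon n\Big)\big((1-\varepsilon)G+\varepsilon D\big).$$

The last two expressions differ by $\varepsilon(1-\varepsilon)(1-1/n)(G-D)\ge0$.

For tightness, use the line code. A guess of agent $i$ now consists of one list of at most $1/\delta$ points for each $j\ne i$. It is right if some $j$ plays a plain action with $x_{\{i\}\{j\}}$ in the corresponding list. The reward is $1$ if the action agrees with a codeword outside one agent and no guess is right, and $0$ otherwise.

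By (C2), $V_{cor}\ge1-n/(\delta q)$. Against a seeded policy, the faulty agent lists all values whose conditional probability exceeds $\delta$. When it has an opportunity, the team is then paid only if that agent is covered in the sense used for $\varepsilon=1$. As $n\ge3$, (C3) applies to every pair, so (5) holds with uniform $w$ and $\chi=n$. Hence

$$V_{seed}\le1-\varepsilon+\varepsilon\big(1/n+n^2\sqrt\delta\big).$$

Let $q\to\infty$ and then $\delta\to0$.

For the other two parts, use the parabola game built for all singletons, with the parameters of Appendix A.1. The mediator's bound in (2) still holds.

**(b)** Let agent $1$ be the known faulty agent, so that $V_{seed}=V_{cor}$. With only global and private seeds, every $\mathcal F_{TU}$ is generated by the global seeds. Applying the Lemma to agents $2$ and $3$ shows that $\{1\}$ is covered with probability at most $\sqrt{2\delta}$. By (6), $\beta J\le\beta/\kappa+\sqrt{2\delta}$, which tends to $0$ with $\eta$.

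**(c)** Let the currently faulty agent use the attack of Appendix A.1. A step at which $\{1\}$ or $\{2\}$ is exposed ends the game with probability at least $\kappa/n$. Any other step pays only if both are covered. So $\beta V_{seed}\le n\beta/\kappa+\sqrt{2\delta}$, which also tends to $0$ with $\eta$.

### A.3 Derivation of Proposition 5

Replacing each signal $W_i$ by the intended action $a_i$ can only weaken the attacker. So $V_{cor}$ is the maximum, over laws $\mu$ of the joint action, of

$$(1-\varepsilon)\sum_a\mu(a)r(a)+\varepsilon\min_i\sum_c\min_b\sum_{a:\,a_i=c}\mu(a)\,r(b,a_{-i}),$$

which is a linear program.

With $K$-valued seeds, $z_0$ selects one of finitely many deterministic rules. Every agent sees $z_0$, so the value against each agent is linear in the selection probabilities. Thus $V_K$ is also the value of a linear program, and clearly $V_K\le V_{seed}$.

Now take any leave-one-out policy. Add $K$ independent samples of each $z_j$ to the global seed, and let the new $j$-th seed select one of them. The law of $a$ is unchanged. For a faulty agent $i$, the conditional reward of an action $b$ becomes an average over the $K$ samples of $z_i$. Given the old $z_0$ and the selected $z_{-i}$, these $K$ terms are independent, lie in $[0,M]$, and have the old conditional reward as their mean. By Hoeffding's lemma and the sub-Gaussian maximal inequality, the expected minimum over $b$ falls by at most $M\sqrt{\ln m/(2K)}$. Proposition 1 completes the proof.

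### A.4 Derivation of Proposition 6

Suppose $V_{seed}\ge4-3\varepsilon$. By Proposition 1, there is a sequence of leave-one-out policies with $J\to4-3\varepsilon$. By (3), their actions are legal with probability tending to $1$. Replacing intended bets by a fixed plain action therefore changes $J$ by a vanishing amount, so we may assume that all intended actions are plain.

Fix $i$. Let $\zeta,e,s$ be the conditional probabilities, given $W_i$, that the bits $\mathrm{zero},\mathrm{eq},\mathrm{next}$ of the pair $(i-1,i)$ equal $1$. That label is a function of $(z_0,z_{i-1},z_i)$, so these probabilities depend only on $(z_0,z_{i-1})$. By (3),

$$\mathbb E(1-2\zeta)^+\to0,\qquad\mathbb E(e-2s)^+\to0.\tag{7}$$

**A limiting labelled graph.** Take three countably infinite vertex classes, indexed modulo $3$. A *triangle* has one vertex in each class. Draw one $z_0$, and give each vertex of class $i$ an independent copy of $z_i$. For vertices $v,w$ in different classes, label $(v,w)$ and $(w,v)$ by running the third agent's rule on $z_0$ and their two seeds. The labels of each triangle then have the law of the intended action.

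The space of labellings is a countable product of finite sets. Along a subsequence of the policies, the laws of the labellings therefore converge on every event involving finitely many labels. We claim that under the limit law, almost surely:

1. Every triangle is legal.
2. Every vertex $v$ has some $w$ in the following class with $\mathrm{zero}(v,w)=1$.
3. If $\mathrm{eq}(v,w)=1$ for some $w$ in the class following $v$, then $\mathrm{next}(v,w')=1$ for some $w'$ in that class.

Property 1 holds because each triangle is legal with probability tending to $1$.

For property 2, the probability that $K$ specified vertices all fail is

$$\mathbb E(1-\zeta)^K\le(3/4)^K+2\,\mathbb E(1-2\zeta)^+.$$

For property 3, the probability that $\mathrm{eq}(v,w)=1$ while $K$ other specified vertices all fail is

$$\mathbb E\big[e(1-s)^K\big]\le\mathbb E\big[2s(1-s)^K\big]+\mathbb E(e-2s)^+\le\frac2{K+1}+\mathbb E(e-2s)^+.$$

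Pass to the limit using (7), let $K\to\infty$, and take a countable union over the vertices. This proves the claim. Fix a labelling with all three properties.

**A sequence of cells.** A *cell* is a triangle whose six eq bits are all $1$. Property 2 gives vertices $u_0,u_1,u_2,u_3$ in consecutive classes with $\mathrm{zero}(u_k,u_{k+1})=1$ for $k=0,1,2$. Applying (L1) to $\{u_0,u_1,u_2\}$ gives $\mathrm{eq}(u_1,u_2)=1$. Applying it to $\{u_1,u_2,u_3\}$ then shows that this triangle is a cell.

Given a cell $(v_1,v_2,v_3)$, indexed by class, property 3 gives vertices $v'_{i+1}$ with $\mathrm{next}(v_i,v'_{i+1})=1$ for each $i$. By (L1) on $\{v_{i-1},v_i,v'_{i+1}\}$, also $\mathrm{next}(v_{i-1},v'_{i+1})=1$. Hence $\mathrm{next}(v_i,v'_j)=1$ for all $i\ne j$. By (L1) on the triangles $\{v_h,v'_i,v'_j\}$, the new vertices form a cell.

Iterating gives cells $c^0,c^1,\dots$ with $\mathrm{next}(c^k_i,c^{k+1}_j)=1$ for all $i\ne j$.

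**The tiling.** Consider the tile on $(c^k_i,c^l_j)$, where $i\ne j$. By (L2), it is unchanged when either $i$ or $j$ is replaced by the third index. These moves connect all six ordered pairs, so the tile depends only on the two cells. Call it $\tau(k,l)$. Applying (L3) to $\{c_1^k,c_2^{k+1},c_3^l\}$ gives

$$(\tau(k,l),\tau(k+1,l))\in\mathrm{Hor},\qquad(\tau(l,k),\tau(l,k+1))\in\mathrm{Ver}.$$

So $\tau$ is a tiling.

**Completeness.** We have shown that a tiling exists if and only if $V_{seed}\ge4-3\varepsilon$. To reduce to the equality problem, first compute $V_{cor}$. If it equals $4-3\varepsilon$, output the same game. Otherwise there is no tiling, and we output a fixed three-agent game with $V_{seed}<V_{cor}$, which Proposition 4(a) provides. Both problems lie in $\Pi^0_1$, because by Proposition 5 a strict rational upper bound on $V_{seed}$ is certified by some finite $K$.

**Finite seeds.** Take a tile set that tiles the plane but never periodically. Its game has $V_{seed}=4-3\varepsilon$, and this value is attained. Suppose it were attained with finitely valued $z_1,z_2,z_3$. Fix $z_0$ outside a null set, and use the seed values of positive probability as vertices. By (3), properties 1–3 hold in this finite graph. Choose each cell as a function of the previous one. The sequence of cells is then eventually periodic, which yields a doubly periodic tiling, a contradiction.

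**Two agents.** Given $z_0$, the two actions are independent. The pairs of values against agents $1$ and $2$ obtained by product laws form a compact semialgebraic subset of $\mathbb R^2$. The global seed yields exactly its convex hull, which is semialgebraic by Carathéodory's theorem. Both problems are therefore sentences in the first-order theory of the reals, which is decidable by Tarski's theorem.
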